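# Removing the Exponential Variance of Mutual Information Bounds for Separable Critics with Log-Sobolev Constant at Most One

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard variational lower bounds on mutual information (MI) either have variance exponential in the MI or saturate at a level logarithmic in the batch size. We show that both defects can be avoided on a nonparametric class of models whose MI can be proportional to the dimension. Suppose that the optimal critic is $\langle f(x),g(y)\rangle$ plus marginal terms, with $f,g\in\mathbb R^d$, and that $f(X)+g(Y)$ satisfies a log-Sobolev inequality with constant at most 1. We construct a statistic of polynomially many samples whose expectation is at most the MI under *every* distribution. At and near the model, its bias is at most $\epsilon d$, for fixed $\epsilon>0$ and large $d$. Its variance there is essentially that of an average of the true log density ratio. If the log-Sobolev constant is below 1, then for every $\theta>0$ a batch of size $e^{\theta d}$ gives exponentially small mean squared error at the model. For Gaussians with coordinatewise correlation $\rho$, the method attains the MI up to $\epsilon d$ when $\rho\le1/3$, and an explicit fraction of it for larger $\rho$. The statistic depends on the model and is not computationally efficient.

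## 1 Introduction

MI is a basic objective in representation learning. In high dimension it is usually accessed through a variational bound: a statistic of a batch, built from a critic, whose expectation never exceeds the MI. Validity under every distribution is what makes such a bound safe to maximize.

Tightness has so far required a large variance. At the optimal critic, the Nguyen–Wainwright–Jordan (NWJ) bound with $n$ independent negative samples has variance at least $(e^{I}-1)/n$, where $I$ is the MI (Song & Ermon, 2019). InfoNCE is stable but cannot exceed $\log n$. The paper that prompted this work (Anonymous, n.d.) penalizes the variance of the objective, which exchanges variance for bias within a given formula. Poole et al. (2019) asked whether low bias and low variance can coexist when the MI is large and the batch is small.

We show that they can for a class of separable critics, the form of critic used in contrastive learning. The results are as follows.

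- For any model and any embedding $S(X,Y)\in\mathbb R^d$ with log-Sobolev constant at most 1, we construct a lower bound with polynomial batch size and variance $O(d^2/n)$. Up to $\epsilon d$, it attains the part of the MI that disappears on conditioning on $S$ plus Gaussian noise (Theorem 1).
- When $S=f(X)+g(Y)$ comes from an optimal separable critic, that part is the whole MI (Corollary 2).
- When the constant is below 1, the error at the model is exponentially small at batch size $e^{\theta d}$, for every $\theta>0$ (Theorem 3).
- The proofs rest on a variational *upper* bound for the divergence between two outputs of a Gaussian channel. It uses a finite family of test functions of unit second moment and holds for every input law on a ball (Theorem 5).

As with NWJ, the bounds hold in expectation and are not confidence bounds. Validity holds under all distributions, while the bias and variance guarantees hold at or near the model. We do not know whether the constant 1 is optimal.

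### 1.1 Related Work

The standard bounds are due to Nguyen et al. (2010) and van den Oord et al. (2018), and Poole et al. (2019) interpolate between them. Clipping the density ratio (Song & Ermon, 2019) lowers the variance but loses the lower-bound property. Lee & Shin (2022) prove exponential variance for the Rényi objective and obtain stability by changing the target to a skew divergence.

Two impossibility results are nearby. McAllester & Stratos (2020) limit distribution-free *high-confidence* lower bounds to $O(\log n)$. Goldfeld et al. (2020) show that *two-sided* estimation of a Gaussian-smoothed entropy needs exponentially many samples in the worst case. We need only a one-sided bound in expectation, so neither applies.

Several ideas in the proofs are borrowed. Auxiliary variables that induce conditional independence go back to Wyner (1975), and Gaussian ones appear in the converse of Wagner et al. (2008). Our choice is the Hubbard–Stratonovich transformation. Theorem 5 resembles the dense model theorem (Reingold et al., 2008), and passing to a concentrated sub-measure is in the spirit of Austin (2018). We use the Hopf–Lax semigroup as in Bobkov et al. (2001), Fisher-information stationarity of Langevin dynamics as in Balasubramanian et al. (2022), and mixtures over nets as in Yang & Barron (1999).

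## 2 Background on Variational Formulas for Mutual Information

Let $Z=(X,Y)$ take values in a product of standard Borel spaces. Write $I(Q)$ for the MI under a joint law $Q$, and $D$ for the Kullback–Leibler (KL) divergence. A **lower bound with batch size $n$** is a statistic $T(Z_1,\dots,Z_n)$, bounded above, such that for i.i.d. samples

$$E_Q[T]\le I(Q)\qquad\text{for every }Q. \tag{1}$$

Fix a joint law $P$, called the model, and a measurable embedding $S(z)\in\mathbb R^d$. Let $\mu$ be the law of $S$ under $P$. We say that $\mu$ satisfies $\mathrm{LSI}(C)$ if

$$\mathrm{Ent}_\mu(\phi^2)\le 2C\,E_\mu|\nabla\phi|^2$$

for all bounded smooth $\phi$. We assume throughout that this holds with some $C\le1$, and we center $S$.

Let $W=S(Z)+G$, where $G$ is an independent standard Gaussian. Write $\gamma^s=\mathcal N(s,\mathrm{Id})$ and $\nu_t=\nu*\mathcal N(0,t\,\mathrm{Id})$. Define

$$\ell(z)=D(\gamma^{S(z)}\|\mu_1)-D(\gamma^{S(z)}\|P_{W|X=x})-D(\gamma^{S(z)}\|P_{W|Y=y}). \tag{2}$$

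Under any joint law for which $S$ is square integrable, the chain rule gives

$$I(X;Y)=\big[I(Z;W)-I(Z;W|X)-I(Z;W|Y)\big]+I(X;Y|W). \tag{3}$$

Under $P$, the bracket equals $I_S:=E_P[\ell]$.

The model has a **separable critic** if

$$r(x,y):=\frac{dP}{d(P_X\otimes P_Y)}(x,y)=\exp\big(\langle f(x),g(y)\rangle+f_0(x)+g_0(y)\big). \tag{4}$$

In that case we take $S=f(X)+g(Y)$, centered. The cross term $\langle f,g\rangle$ cancels in $r(x,y)\gamma^{S}(w)$, so $X$ and $Y$ are independent given $W$. Equivalently,

$$r(x,y)\,\gamma^S(w)\,\mu_1(w)=P_{W|x}(w)\,P_{W|y}(w).$$

Taking logarithms and averaging over $w\sim\gamma^S$ shows that $\ell=\log r$ almost surely, and hence $I_S=I(P)$.

## 3 Statistical Estimators and Variance Reduction

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $K$ and $d_0$ with the following property. Let $d\ge d_0$ and $n\ge d^K$, and let $\mu$ satisfy $\mathrm{LSI}(1)$. Then there is a lower bound $T$ with batch size $n$ such that every $Q$ with $dQ/dP\le e^{\epsilon d}$ satisfies*

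$$E_Q[T]\ge E_Q[\ell]-2\epsilon d,\qquad \mathrm{Var}_Q[T]\le\frac{\big(\sqrt{\mathrm{Var}_Q[\ell]}+1\big)^2}{n}\le \frac{c\,d^2}{n},$$

*where $c$ is a universal constant.*

**Corollary 2.** *Suppose in addition that $P$ has the separable critic (4) and that $S$ is the centered sum $f(X)+g(Y)$. Then every $Q$ with $dQ/dP\le e^{\epsilon d}$ satisfies*

$$I(Q)-3\epsilon d\le E_Q[T]\le I(Q),\qquad \mathrm{Var}_Q[T]\le\frac{\big(\sqrt{\mathrm{Var}_Q[\log r]}+1\big)^2}{n}.$$

This follows because $I(Q)\le D(Q\|P_X\otimes P_Y)\le E_Q[\log r]+\epsilon d$.

**Theorem 3.** *For every $C<1$ and $\theta>0$ there are $b>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $n\ge e^{\theta d}$, and let $\mu$ satisfy $\mathrm{LSI}(C)$. Then some lower bound $T$ with batch size $n$ satisfies*

$$E_P[(T-I_S)^2]\le e^{-bd}.$$

Both theorems are proved in Appendix B from the two ingredients that follow.

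### 3.1 Reduction to a Gaussian Channel

Under an arbitrary $Q$, the channel from $X$ to $Y$ is unknown. The first ingredient shows that only the known channel from $S$ to $W$ needs to be controlled.

**Lemma 4.** *Let $S$ be bounded under $Q$, with law $\pi$. Then*

$$I(Q)\ge E_Q[\ell]-D(\pi_1\|\mu_1).$$

*Proof.* Apply (3) under $Q$ and discard $I(X;Y|W)\ge0$. We have

$$I(Z;W)=E_QD(\gamma^S\|\mu_1)-D(\pi_1\|\mu_1).$$

Replacing the true conditional law of $W$ by another one can only increase the mean divergence. Hence $I(Z;W|X)\le E_QD(\gamma^S\|P_{W|X})$, and likewise for $Y$. ∎

The Donsker–Varadhan formula bounds $D(\pi_1\|\mu_1)$ from below, whereas Lemma 4 calls for an upper bound. Let $\mathbb B=\{s:|s|\le5\sqrt d\}$. A **test family with slack $\delta$** is a list of bounded functions $h_1,\dots,h_N\ge0$, with $h_1\equiv1$ and $E_\mu[h_i^2]\le1$, such that

$$D(\pi_1\|\mu_1)\le\delta+2\log\max_iE_\pi[h_i]\qquad\text{for every law }\pi\text{ on }\mathbb B. \tag{5}$$

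**Theorem 5.** *Let $d\ge2$.*

*(a) If $\mu$ satisfies $\mathrm{LSI}(1)$ and $\epsilon\in(0,1)$, there is a test family with slack $\epsilon d$ and $\log N\le d^{K(\epsilon)}$.*

*(b) If $\mu$ satisfies $\mathrm{LSI}(C)$ with $C<1$, and $\theta>0$, then for $d\ge d_0(C,\theta)$ there is a test family with slack $e^{-bd}$ and $\log N\le e^{\theta d/2}$. Here $b=b(C,\theta)>0$.*

The law $\pi$ in (5) is arbitrary and may, for example, be a random code. The proof tilts $\pi$ to an extremal law on which the Gaussian channel strictly contracts divergence (Appendix D). The outputs of all such laws have a KL net whose logarithmic size is polynomial in $d$ (Appendix C).

### 3.2 The Variance-Reduced Estimator

Fix a test family and a tolerance $\Lambda\in[1,e^d]$. Let $A=\{z:S(z)\in\mathbb B\}$ and

$$\varphi=\ell\,1_A-(d+3)1_{A^c}.$$

The estimator is

$$T=\frac1n\sum_{j=1}^n\varphi(Z_j)-\frac2n\,U-\Big(\frac{2\log N}{n}+\log\Lambda+\delta+e^{-d}\Big), \tag{6}$$

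where

$$U=\frac{\Lambda^{-n/2}}{N}\sum_{i=1}^N\prod_{j=1}^nh_i(S(Z_j)).$$

**Remark 6.** The term $U$ replaces the exponential average in the NWJ bound. It has second moment at most one whenever $dQ/dP\le\Lambda$. If the first term of (6) overstates the MI by too much, some $h_i$ has a large mean, and the product raises that mean to the power $n$. As with NWJ, the correction can come from rare batches.

## 4 Results on Correlated Gaussians

Let $X,Y\in\mathbb R^d$ be standard Gaussians with coordinatewise correlation $\rho\in(0,1)$. Then $I(P)=-\frac d2\log(1-\rho^2)$.

**Correlation at most 1/3.** The critic is separable, with

$$S=\sqrt{\frac{\rho}{1-\rho^2}}\,(X+Y)\sim\mathcal N\Big(0,\frac{2\rho}{1-\rho}\,\mathrm{Id}\Big).$$

So $\mathrm{LSI}(1)$ holds exactly when $\rho\le1/3$. In this range, Corollary 2 gives arbitrarily small relative bias at polynomial batch size, with variance at most $(\rho\sqrt d+1)^2/n$. For $\rho<1/3$, Theorem 3 gives vanishing mean squared error at batch size $e^{o(I(P))}$. InfoNCE, and NWJ at its optimal critic, need $e^{\Omega(I(P))}$ samples for either guarantee.

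**Correlation above 1/3.** Take $S=(X+Y)/\sqrt{2(1+\rho)}$. Then $I(Z;W)=\frac d2\log2$ and $I(Z;W|X)=I(Z;W|Y)=\frac d2\log\frac{3-\rho}2$. Theorem 1 therefore attains, up to $2\epsilon d$, the value

$$I_S=\frac d2\log\frac{8}{(3-\rho)^2}.$$

For the correlations used by Anonymous (n.d.), the fractions attained as $d\to\infty$ are:

| $\rho$ | 0.3084 | 0.4257 | 0.5091 | 0.5741 | 0.6273 | 0.6717 |
|---|---|---|---|---|---|---|
| $I_S/I(P)$ | 1 | 0.94 | 0.85 | 0.77 | 0.70 | 0.65 |

We do not determine the largest $\rho$ at which the full MI can be attained.

## References

Anonymous. A variance reduction method for neural-based divergence estimation. Manuscript under double-blind review, n.d.

T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

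K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, and S. Zhang. Towards a theory of non-log-concave sampling. *COLT*, 2022.

S. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.

Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386, 2022.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.

K. Lee and J. Shin. RényiCL: Contrastive representation learning with skew Rényi divergence. arXiv:2208.06270, 2022.

D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

X. Nguyen, M. Wainwright, and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.

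Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.

B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.

O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

J. Song and S. Ermon. Understanding the limitations of variational mutual information estimators. arXiv:1910.06222, 2019.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

A. Wagner, S. Tavildar, and P. Viswanath. Rate region of the quadratic Gaussian two-encoder source-coding problem. *IEEE Trans. Inf. Theory*, 2008.

A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

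Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Notation and Standard Facts

We identify absolutely continuous measures with their densities. We write $H$ for differential entropy and $W_2$ for the quadratic Wasserstein distance. The Fisher informations are $J(\omega)=E_\omega|\nabla\log\omega|^2$ and $J(\omega\|p)=E_\omega|\nabla\log(\omega/p)|^2$. All measures below have finite second moments.

**(F1) Heat flow.** We have $\nabla^2\log\nu_t\succeq-\mathrm{Id}/t$. The function $J(\nu_t)$ is nonincreasing in $t$ and at most $d/t$. When $H(\omega)$ and $D(\omega\|p)$ are finite, de Bruijn's identity and its relative form (Verdú, 2010) give

$$H(\omega_\beta)-H(\omega)=\tfrac12\int_0^\beta J(\omega_t)\,dt,\qquad D(\omega\|p)-D(\omega_\beta\|p_\beta)=\tfrac12\int_0^\beta J(\omega_t\|p_t)\,dt.$$

**(F2) Consequences of $\mathrm{LSI}(C)$.** The measure $\mu_t$ satisfies $\mathrm{LSI}(C+t)$, and for every $\nu$ (Chen et al., 2022),

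$$D(\nu_t\|\mu_t)\le\frac{C}{C+t}D(\nu\|\mu).$$

For centered $\mu$ and $C\le1$, we also have $E_\mu|s|^2\le d$ and $\mu(|s|>\sqrt d+u)\le e^{-u^2/2}$.

**(F3) Regularity of Gaussian mixtures.** Polyanskiy & Wu (2016) prove

$$|\nabla\log\nu_t(w)|\le(3|w|+4E_\nu|s|)/t.$$

If $\nu$ and $\nu'$ are supported in a ball of radius $R$, then $\log(\nu'_t/\nu_t)$ is $2R/t$-Lipschitz, because its gradient is a difference of posterior means divided by $t$. Finally, if $W_2(\omega,\nu_t)\le v$, then

$$H(\omega)\le-E_\omega\log\nu_t\le H(\nu_t)+v\sqrt{d/t}+v^2/(2t). \tag{7}$$

The last step applies the Hessian bound in (F1) along an optimal coupling.

**(F4) Pulling back a density.** Let $t\le2$ and $D(\omega\|\pi_t)<\infty$. Draw $w\sim\omega$, and then draw $s$ from the posterior proportional to $\pi(ds)e^{-|w-s|^2/2t}$. Let $\hat\omega$ be the law of $s$. Let $\Delta$ be the mean divergence of the law of $w$ given $s$ from $\mathcal N(s,t\,\mathrm{Id})$. Then

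$$D(\omega\|\pi_t)=D(\hat\omega\|\pi)+\Delta,\qquad D(\omega\|\hat\omega_t)\le\Delta,\qquad W_2(\omega,\hat\omega_t)\le2\sqrt\Delta.$$

These follow from the chain rule, data processing and Talagrand's Gaussian inequality, respectively. The conditional density of $w$ relative to $\mathcal N(s,t\,\mathrm{Id})$ is proportional to $\omega/\pi_t$. For smooth positive $\omega$, the Gaussian log-Sobolev inequality therefore gives $\Delta\le J(\omega\|\pi_t)$.

**(F5) Langevin dynamics** (Bakry et al., 2014, Chapter 5). Let $q$ be a smooth density such that $\nabla\log q$ is $L$-Lipschitz, with $L\ge1$. Let $\Pi_u(z,\cdot)$ be the transition law of

$$dV=\nabla\log q(V)\,du+\sqrt2\,dB.$$

The log-Harnack inequality and entropy dissipation give

$$D(\Pi_1(z,\cdot)\|\Pi_1(z',\cdot))\le L|z-z'|^2,\qquad \int_1^\infty J(\Pi_u(z,\cdot)\|q)\,du\le D(\Pi_1(z,\cdot)\|q).$$

## B Validity, Bias and Variance

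We deduce Theorems 1 and 3 from Theorem 5.

**Validity.** On $A$, convexity gives $\ell\le D(\gamma^S\|\mu_1)\le13d$, so $T$ is bounded above. Fix any $Q$ and put $x=Q(A^c)$. If $x=1$, then $E_Q[T]<0$ and (1) holds.

Otherwise let $Q'=Q(\cdot|A)$ and $M=\max_iE_Q[h_i(S)]\ge1$. Since $E_{Q'}[h_i(S)]\le M/(1-x)$, Lemma 4 and (5) give

$$I(Q')\ge E_{Q'}[\ell]-\delta-2\log\frac M{1-x}.$$

Conditioning on $1_A$ raises the MI by at most the entropy of $1_A$. Hence

$$I(Q)\ge(1-x)I(Q')-x\log\tfrac1x-(1-x)\log\tfrac1{1-x}.$$

Use $(1-x)\log\frac1{1-x}\le x$ and $x\log\frac1x\le dx+e^{-d}$ to obtain

$$I(Q)\ge E_Q[\varphi]-\delta-e^{-d}-2\log M. \tag{8}$$

By independence, $M^n\le N\Lambda^{n/2}E_Q[U]$. Taking logarithms and using $\log u\le u$,

$$2\log M\le\frac{2\log N}n+\log\Lambda+\frac2nE_Q[U].$$

Together with (8), this proves (1).

**Moments.** Let $dQ/dP\le\Lambda\le e^d$. Then $E_Q[h_i^2]\le\Lambda$, so $E_Q[U^2]\le1$ by convexity.

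Convexity of $D$ in (2) gives

$$|\ell|\le3|S|^2+E_P|S|^2+E_P[|S|^2\mid X]+E_P[|S|^2\mid Y].$$

By (F2), $E_Pe^{|S|^2/8}\le2e^{d/4}$. Jensen's inequality then gives $E_Qe^{|\ell|/48}\le2e^{5d/4}$, so $\|\ell\|_{L^4(Q)}\le cd$. Also $Q(A^c)\le e^{-7d}$ by (F2). Hölder's inequality yields $\|\varphi-\ell\|_{L^2(Q)}\le ce^{-d}$. Consequently

$$\big|E_Q[T]-E_Q[\ell]\big|\le\log\Lambda+\delta+\frac{2\log N+2}n+ce^{-d},$$

$$\sqrt{\mathrm{Var}_Q[T]}\le\frac{\sqrt{\mathrm{Var}_Q[\ell]}+ce^{-d}}{\sqrt n}+\frac2n.$$

For Theorem 1, take $\Lambda=e^{\epsilon d}$ and use Theorem 5(a) with $\epsilon/2$. For Theorem 3, take $\Lambda=1$ and use Theorem 5(b). ∎

## C Covering the Outputs of Contracting Inputs

Fix $\eta\in(0,1)$. Let $\mathcal C_\eta$ be the set of laws $\nu$ on $\{|s|\le8\sqrt d\}$ such that

$$D(\nu'_1\|\nu_1)\le(1-\eta)D(\nu'\|\nu)\qquad\text{for all }\nu'. \tag{9}$$

By data processing, (9) also holds at every noise level $t\ge1$. In this appendix, $c$ denotes constants that depend only on $\eta$.

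**Proposition 7.** *For $\epsilon\in(0,1)$ and $d\ge2$ there is a set of at most $\exp(d^{K(\eta,\epsilon)})$ densities such that every $\nu\in\mathcal C_\eta$ satisfies $D(\nu_1\|q)\le\epsilon d$ for some $q$ in the set. Each $q$ is a Gaussian smoothing of a compactly supported law.*

We prove this by showing that $\nu_1$ is close to a Lipschitz image of a Gaussian. The first step turns (9) into two functional inequalities.

**Lemma 8.** *Let $\nu\in\mathcal C_\eta$ and $t\in[1,2]$. Let $\omega$ be a smooth positive density with $D:=D(\omega\|\nu_t)<\infty$, and put $J=J(\omega\|\nu_t)$. Then*

$$W_2(\omega,\nu_t)\le\frac4\eta\sqrt D,\qquad \eta D\le J+32\sqrt{dJ}.$$

*Proof.* Use (F4) with $\pi=\nu$. The map $\omega\mapsto\hat\omega_t$ moves $\omega$ by at most $2\sqrt D$ in $W_2$. By (9), it multiplies the divergence from $\nu_t$ by at most $1-\eta$. Its iterates therefore converge weakly to $\nu_t$. Summing their displacements and using lower semicontinuity of $W_2$ gives the first inequality.

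By (F3), $\log(\hat\omega_t/\nu_t)$ is $16\sqrt d$-Lipschitz. Hence

$$D=D(\omega\|\hat\omega_t)+E_\omega\log\frac{\hat\omega_t}{\nu_t}\le\Delta+D(\hat\omega_t\|\nu_t)+32\sqrt{d\Delta}.$$

The middle term is at most $(1-\eta)D$, and $\Delta\le J$. ∎

The score of a Gaussian mixture need not have a dimension-free Lipschitz constant. The next lemma supplies a nearby density whose score does, with almost no increase in Fisher information.

**Lemma 9.** *Let $p=\nu_t$ with $t\ge1$, and let $0<\tau\le a\le1/10$. There is a smooth density $q$ such that $\nabla\log q$ is $1/(a\tau)$-Lipschitz and*

$$q\le e^{\tau d}p,\qquad J(q)\le J(p)+3ad.$$

*Proof.* Put $u=\log p$, so that $\nabla^2u\succeq-\mathrm{Id}$. For $0<s\le\tau$, define

$$u^s(y)=\min_z\Big\{u(z)+\frac{|y-z|^2}{2s}\Big\}.$$

The objective is strongly convex. Its minimizer solves $y=z+s\nabla u(z)$ and is smooth in $(y,s)$. Thus

$$\nabla u^s(y)=\nabla u(z),\qquad \partial_su^s=-\tfrac12|\nabla u^s|^2.$$

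The eigenvalues of $\nabla^2u^s$ have the form $\xi/(1+s\xi)$ with $\xi\ge-1$, so they are at most $1/s$ in absolute value. The Hessian bound on $u$ also gives

$$u-\frac{s}{2(1-s)}|\nabla u|^2\le u^s\le u.$$

Let $m_s=\int e^{u^s}\le1$ and $q^s=e^{u^s}/m_s$. Jensen's inequality under $p$ gives

$$-\log m_\tau\le\frac{\tau J(p)}{2(1-a)}\le\tau d.$$

Since $m_s\ge m_\tau$, it follows that $q^s\le e^{\tau d}p$.

By Tonelli's theorem, $m_s$ is absolutely continuous, with $(\log m_s)'=-J(q^s)/2$ almost everywhere. Therefore

$$\frac12\int_{a\tau}^\tau J(q^s)\,ds\le-\log m_\tau\le\frac{\tau J(p)}{2(1-a)}.$$

Some $s\in[a\tau,\tau]$ then has $J(q^s)\le J(p)/(1-a)^2\le J(p)+3ad$. ∎

**Lemma 10.** *Let $1/a\ge10$ be an integer. There are $m$ and $L_0$, depending only on $a$ and $\eta$, such that every $\nu\in\mathcal C_\eta$ admits an $L_0$-Lipschitz map $F:\mathbb R^{md}\to\mathbb R^d$ with*

$$W_2\big(\mathrm{Law}\,F(G),\nu_1\big)\le c\,a^{1/4}\sqrt d,\qquad G\sim\mathcal N(0,\mathrm{Id}_{md}).$$

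*Proof.* **Choice of noise level.** Put $\beta=a^2$ and divide $[1,1+a]$ into $1/a$ intervals of length $\beta$. By (F1), one of them, $[t,t+\beta]$, satisfies

$$J(\nu_t)-J(\nu_{t+\beta})\le ad.$$

Let $p=\nu_t$, and take $q$ from Lemma 9 with $\tau=a^8$. Its score is $L$-Lipschitz with $L=a^{-9}$. Lemma 8 gives $W_2(q,p)\le ca^4\sqrt d$, and smoothing does not increase $W_2$.

Apply (7) twice, to bound $H(q)$ in terms of $H(p)$ and to bound $H(p_\beta)$ in terms of $H(q_\beta)$. With (F1) and $J(q)\le J(p_\beta)+4ad$, this gives

$$H(q_\beta)-H(q)\ge\frac\beta2J(p_\beta)-ca^3d\ge\frac\beta2J(q)-ca^3d. \tag{10}$$

**Decomposition by Langevin dynamics.** Run the diffusion of (F5) from $z\sim q$. The second moment of $q$ is at most $cd$. Stationarity, convexity and (F5) give

$$E_zD(\Pi_1(z,\cdot)\|q)\le cLd.$$

Hence there is a time $u_0\in[1,1+cL/a]$ at which $\omega^z=\Pi_{u_0}(z,\cdot)$ satisfies $E_zJ(\omega^z\|q)\le ad$. Also $E_z\omega^z=q$.

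Write $b=\nabla\log q$. Since $b$ is Lipschitz, integration by parts gives

$$J(\omega^z\|q)=J(\omega^z)+E_{\omega^z}\big[2\,\mathrm{div}\,b+|b|^2\big],\qquad E_q[\mathrm{div}\,b]=-J(q).$$

Averaging over $z$ yields $E_zJ(\omega^z)\le J(q)+ad$. By (F1),

$$E_z\big[H(\omega^z_\beta)-H(\omega^z)\big]\le\frac\beta2\big(J(q)+ad\big). \tag{11}$$

**A typical component is close to $\nu_1$.** Since $E_z\omega^z=q$,

$$E_zD(\omega^z\|p)=H(q)-E_zH(\omega^z)+D(q\|p),$$

$$E_zD(\omega^z_\beta\|p_\beta)\ge H(q_\beta)-E_zH(\omega^z_\beta).$$

All terms are finite. Subtract, and use (10), (11), $D(q\|p)\le a^8d$ and (F1):

$$E_z\int_0^\beta J(\omega^z_s\|p_s)\,ds\le ca^3d.$$

By Markov's inequality, with probability at least $3/4$ over $z$, some $s\in(0,\beta]$ has $J(\omega^z_s\|p_s)\le cad$. Lemma 8 then gives $W_2(\omega^z_s,p_s)\le ca^{1/4}\sqrt d$. Gaussian smoothing of variance at most $a$ moves a law by at most $\sqrt{ad}$. For these $z$, therefore,

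$$W_2(\omega^z,\nu_1)\le ca^{1/4}\sqrt d.$$

**Discretization.** Couple the stationary diffusion with its Euler scheme, using $m$ steps of size $\xi=u_0/m$. Over a time at most $\xi$, the diffusion moves by at most

$$\zeta=\xi\sqrt{J(q)}+\sqrt{2\xi d}$$

in $L^2$. The $L^2$ errors thus obey $e_{j+1}\le(1+\xi L)e_j+\xi L\zeta$, so $e_m\le e^{Lu_0}\zeta$. This is at most $a\sqrt d$ for some $m=m(a,\eta)$.

With probability at least $3/4$ over $z$, the conditional $L^2$ error is at most $2a\sqrt d$. Fix a $z$ in both events of probability $3/4$. The Euler endpoint is a function $F$ of $md$ standard Gaussians, with Lipschitz constant at most $\sqrt{2u_0}\,e^{Lu_0}$. ∎

*Proof of Proposition 7.* The Jacobian of $F$ has rank at most $d$, so $E\|\nabla F\|_{\rm HS}^2\le L_0^2d$. Truncating the Hermite expansion of $F$ at degree $k=\lceil L_0^2/a^2\rceil$ therefore changes it by at most $a\sqrt d$ in $L^2$.

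The truncations lie in a ball of radius $c\sqrt d$ in a space of dimension at most $d(md+1)^k$. That ball has an $a\sqrt d$-net whose logarithmic size is polynomial in $d$.

Given $s\in(0,1)$, choose $a$ small enough in terms of $s$ and $\eta$, and pick one member of $\mathcal C_\eta$ for each occupied cell of the net. We obtain at most $\exp(d^{K(\eta,s)})$ members $\nu'$ such that every $\nu\in\mathcal C_\eta$ has $W_2(\nu_1,\nu'_1)\le s\sqrt d$ for one of them.

Convexity of $D$ gives

$$D(\nu_1\|\nu_{1+s})\le\frac{s^2d}4,\qquad D(\nu_{1+s}\|\nu'_{1+s})\le \frac{W_2^2(\nu_1,\nu'_1)}{2s}\le \frac{sd}2.$$

The function $\log(\nu_{1+s}/\nu'_{1+s})$ is $16\sqrt d$-Lipschitz, and $W_2(\nu_1,\nu_{1+s})\le\sqrt{sd}$. Hence

$$D(\nu_1\|\nu'_{1+s})=D(\nu_1\|\nu_{1+s})+E_{\nu_1}\log\frac{\nu_{1+s}}{\nu'_{1+s}}\le17\sqrt s\,d.$$

Take $s=(\epsilon/17)^2$ and use the densities $\nu'_{1+s}$. ∎

## D Construction of the Test Families

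Let $t\in[1/2,1]$ and suppose that $\mu$ satisfies $\mathrm{LSI}(t)$. For a Gaussian smoothing $q$ of a compactly supported law, define the bounded function

$$h_{q,t}(s)=1_{\mathbb B}(s)\exp E\Big[\log\frac q{\mu_t}(s+\sqrt t\,G)\Big].$$

For every law $\nu$ on $\mathbb B$,

$$E_\nu[\log h_{q,t}]=D(\nu_t\|\mu_t)-D(\nu_t\|q). \tag{12}$$

By (F2), this is at most $\frac12D(\nu\|\mu)$. The Gibbs variational principle therefore gives

$$\log E_\mu[h_{q,t}^2]=\sup_\nu\big\{2E_\nu[\log h_{q,t}]-D(\nu\|\mu)\big\}\le0. \tag{13}$$

This is the step that requires the log-Sobolev constant to be at most 1.

**Lemma 11.** *For $\epsilon\in(0,1)$ there is a set of at most $\exp(d^{K(\epsilon)})$ such densities $q$ for which all laws $\pi,\nu$ on $\mathbb B$ satisfy*

$$D(\nu_t\|\mu_t)-D(\nu\|\pi)\le\epsilon d+\log\max_qE_\pi[h_{q,t}]. \tag{14}$$

*Proof.* Put $\eta=\epsilon/104$. Over laws $\nu$ on $\mathbb B$, maximize

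$$\Phi(\nu)=D(\nu_t\|\mu_t)-(1-\eta)D(\nu\|\pi).$$

The first divergence is weakly continuous by dominated convergence, and the second is lower semicontinuous. So a maximizer $\nu^*$ exists. By convexity, $D(\nu^*_t\|\mu_t)\le26d$. Since $\Phi(\nu^*)\ge\Phi(\pi)\ge0$, it follows that $D(\nu^*\|\pi)\le52d$.

Define

$$\Psi(\nu)=E_\nu[\log h_{\nu^*_t,t}]-(1-\eta)D(\nu\|\pi).$$

By (12), $\Phi(\nu)=\Psi(\nu)+D(\nu_t\|\nu^*_t)$. Thus $\Psi\le\Phi$, with equality at $\nu^*$, so $\nu^*$ also maximizes $\Psi$. The maximizer of $\Psi$ is a Gibbs tilt of $\pi$, and therefore

$$\Psi(\nu^*)-\Psi(\nu)=(1-\eta)D(\nu\|\nu^*).$$

The inequality $\Phi(\nu)\le\Phi(\nu^*)$ now reads

$$D(\nu_t\|\nu^*_t)\le(1-\eta)D(\nu\|\nu^*).$$

After dilation by $1/\sqrt t$, the law $\nu^*$ therefore belongs to $\mathcal C_\eta$. Proposition 7, rescaled, gives a set that does not depend on $\pi$ and contains some $q$ with $D(\nu^*_t\|q)\le\epsilon d/2$. The Gibbs principle and (12) give

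$$\log E_\pi[h_{q,t}]\ge E_{\nu^*}[\log h_{q,t}]-D(\nu^*\|\pi)\ge\Phi(\nu^*)-\frac{\epsilon d}2-52\eta d.$$

The right side equals $\Phi(\nu^*)-\epsilon d$, and $\Phi(\nu^*)$ dominates the left side of (14). ∎

*Proof of Theorem 5(a).* Use Lemma 11 with $t=1$ and $\nu=\pi$, and add the constant function 1 to the family. The logarithm in (5) is then nonnegative, so (14) implies (5). The moment condition is (13). ∎

*Proof of Theorem 5(b).* Put $t=\max(C,1/2)<1$. Here $c$ denotes constants that depend only on $t$. Start with the constant function and the functions $h_{q,t}$ of Lemma 11, for a small $\epsilon$ to be chosen. Let $M$ be their largest mean under $\pi$.

If $M\ge e^{\epsilon d}$, then data processing and (14) give $D(\pi_1\|\mu_1)\le2\log M$, which is (5). It remains to treat the set $\mathcal R$ of laws with $M<e^{\epsilon d}$. By (14), each $\pi\in\mathcal R$ satisfies

$$D(\nu_t\|\mu_t)\le D(\nu\|\pi)+2\epsilon d\qquad\text{for all }\nu\text{ on }\mathbb B. \tag{15}$$

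We cover the outputs $\{\pi_1:\pi\in\mathcal R\}$ to exponential accuracy.

**Step 1: a tail bound.** Let $\phi=\pi_t/\mu_t$. Suppose that $\pi_t(\phi>e^k)\ge e^{-\epsilon d}$, and let $\omega$ be $\pi_t$ conditioned on this event. Then (F4) gives

$$D(\hat\omega\|\pi)+\Delta\le\epsilon d,\qquad W_2(\omega,\hat\omega_t)\le2\sqrt{\epsilon d}.$$

Both $\omega$ and $\hat\omega_t$ have second moment at most $cd$. By the gradient bound in (F3) and by (15),

$$k\le D(\omega\|\mu_t)\le\Delta+E_\omega\log\frac{\hat\omega_t}{\mu_t}\le\Delta+D(\hat\omega_t\|\mu_t)+c\sqrt\epsilon\,d\le c'\sqrt\epsilon\,d.$$

We can therefore fix $k=(c'+2)\sqrt\epsilon\,d$. Then $k\ge2\epsilon d$, and $\pi_t(\phi>e^k)<e^{-\epsilon d}$ for every $\pi\in\mathcal R$.

**Step 2: hypercontractivity.** For $u\in[t,1]$, define $\mathcal A_u\psi=(\psi\mu_t)_{u-t}/\mu_u$. Let $\psi$ be bounded above and bounded away from zero, and write $\psi_u=\mathcal A_u\psi$. For fixed $p>1$, the heat equation gives

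$$\frac{d}{du}E_{\mu_u}[\psi_u^p]=-\frac{p(p-1)}2\,\mathcal E,\qquad \mathcal E=E_{\mu_u}\big[\psi_u^{p-2}|\nabla\psi_u|^2\big].$$

By (F2), $\mathrm{Ent}_{\mu_u}(\psi_u^p)\le(t+u)p^2\mathcal E/2$. Following Gross's argument, let $p$ vary with $p'=(p-1)/(t+u)$. Then

$$\frac d{du}\log\|\psi_u\|_{L^{p}(\mu_u)}=\frac{\frac{p'}{p^2}\mathrm{Ent}_{\mu_u}(\psi_u^p)-\frac{p-1}2\mathcal E}{E_{\mu_u}[\psi_u^p]}\le0.$$

Put $\sigma=(t+1)/(2t)>1$. By approximation and positivity of $\mathcal A_1$, every $\psi\in L^p(\mu_t)$ satisfies

$$\|\mathcal A_1\psi\|_{L^{1+\sigma(p-1)}(\mu_1)}\le\|\psi\|_{L^p(\mu_t)}. \tag{16}$$

**Step 3: few large singular values.** Define

$$\mathcal A=1_{\{|w|\le8\sqrt d\}}\,\mathcal A_1:L^2(\mu_t)\to L^2(\mu_1).$$

On this ball, Jensen's inequality gives $\mu_1\ge(2\pi)^{-d/2}e^{-33d}$. The kernel of $\mathcal A$ relative to $\mu_t$ is therefore at most $e^{cd}$, and its rows integrate to at most 1. So $\mathcal A$ is compact, and Hölder's inequality gives $\|\mathcal A\psi\|_\infty\le e^{cd/p}\|\psi\|_p$.

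The adjoint $\mathcal A^*$ contracts every $L^p$ norm. Applying (16) $j$ times and then the last bound gives

$$\|(\mathcal A\mathcal A^*)^{j+1}\psi\|_\infty\le e^{cd\sigma^{-j}}\|\psi\|_2.$$

Let $\mathcal V$ be spanned by the eigenfunctions of $\mathcal A\mathcal A^*$ with eigenvalue at least $e^{-2k}$. Every $\psi\in\mathcal V$ satisfies

$$\|\psi\|_\infty\le B\|\psi\|_2,\qquad B=\exp\big(2k(j+1)+cd\sigma^{-j}\big).$$

An orthonormal basis $(\psi_i)$ of $\mathcal V$ then has $\sum_i\psi_i^2\le B^2$ almost everywhere. Integrating gives $\dim\mathcal V\le B^2$. Choose $j$ large and then $\epsilon$ small, depending only on $t$ and $\theta$, so that $\dim\mathcal V\le e^{\theta d/4}$.

**Step 4: the net.** Let $\bar\phi=\phi\,1_{\{\phi\le e^k\}}$, so that $\|\bar\phi\|_2\le e^{k/2}$. Then $\mathcal A\bar\phi$ is within $e^{-k/2}$, in $L^2(\mu_1)$, of the ball of radius $e^{k/2}$ in $\mathcal V$. That ball has an $e^{-k/2}$-net of logarithmic size at most $(k+2)\dim\mathcal V$.

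Step 1 and the Gaussian tail bound $\pi_1(|w|>8\sqrt d)\le e^{-2d}$ give

$$\|\pi_1/\mu_1-\mathcal A\bar\phi\|_{L^1(\mu_1)}\le2e^{-\epsilon d}.$$

Choose one representative $\pi'\in\mathcal R$ for each occupied cell of the net. Every $\pi\in\mathcal R$ then has a representative with $\|\pi_1-\pi'_1\|_1\le8e^{-\epsilon d}$.

Both laws are supported in $\mathbb B$, so $|\log(\pi_1/\pi'_1)(w)|\le10\sqrt d\,|w|+13d$. By Cauchy–Schwarz,

$$D(\pi_1\|\pi'_1)\le\int(\pi_1-\pi'_1)\log\frac{\pi_1}{\pi'_1}\le c\,d\,e^{-\epsilon d/2}.$$

Add the functions $h_{\pi'_1,1}$ to the family. They satisfy (13). By (12) and Jensen's inequality,

$$D(\pi_1\|\mu_1)\le\log E_\pi[h_{\pi'_1,1}]+c\,d\,e^{-\epsilon d/2}.$$

For large $d$, this proves (5) on $\mathcal R$ with slack $e^{-\epsilon d/4}$. The whole family then has

$$\log N\le d^{K(\epsilon)}+(k+2)e^{\theta d/4}+2\le e^{\theta d/2}.\qquad∎$$
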